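\documentclass[journal, onecolumn, 10pt, letterpaper]{IEEEtran}
\usepackage[letterpaper, margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PI}{\mathcal{P}_I}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Alg}{\mathrm{A}^3\mathrm{CNP}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Short Proof of Almost Asymptotic Optimality\\ for Active Clustering with Pairwise Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent must recover an unknown clustering of $M$ items, with error probability at most $\delta$, by asking a noisy oracle about adaptively chosen pairs. Teo, Karthik, Vinayak and Tan showed that the optimal expected number of queries as $\delta\to0$ is determined by the clusterings one merge or one split away from the truth, and that a regularized tracking algorithm comes arbitrarily close to this optimum. We give a short, self-contained proof for the same algorithm. The reduction to merges and splits follows from a pair-by-pair comparison, with no optimization or differentiation. The analysis of the algorithm needs two counting arguments, a continuity lemma and Hoeffding's inequality. It yields the exact asymptotics of the expected stopping time, for both the Generalized Likelihood Ratio (GLR) rule and its surrogate, and these imply the original upper bounds.
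\end{abstract}

\section{Introduction}

In many clustering tasks, the only way to compare two items is to ask someone whether they belong together, and the reply may be wrong. Mazumdar and Saha~\cite{MS17} formalized this as clustering with a noisy oracle. In the version considered here, a pair may be queried repeatedly. The reply is positive with probability $p>1/2$ within a cluster and $q<1/2$ across clusters, and the learner knows neither these probabilities nor the number of clusters.

Teo, Karthik, Vinayak and Tan~\cite{TKVT} determined the cost of this task as the permitted error probability $\delta$ tends to zero. Their main result is that an instance $C$ requires about $\ln(1/\delta)/D^*(C)$ queries, for a sup-inf constant $D^*(C)$, and that an algorithm with two parameters $\epsilon,\sigma$ attains this rate as $\epsilon,\sigma\to0$. The algorithm rests on a structural theorem: in computing $D^*(C)$, one may discard all wrong clusterings except single merges and single splits.

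Two parts of their proof are long. The structural theorem is obtained by optimizing the noise parameters of each wrong clustering, differentiating the optimized value, and then distinguishing cases by the number of clusters. The upper bound imports a tracking lemma, sums the failure probabilities of a family of events indexed by the horizon, and solves an implicit inequality for the stopping time through estimates of Lambert type. We show that these steps can be avoided.

{\bf Contributions.} We reprove the four theorems of~\cite{TKVT} without using any result from that paper. The main one is Theorem~\ref{thm:upper} below.
\begin{itemize}
\item We show that between the true instance and any alternative there is a merge or split whose mean on \emph{every pair} lies between the two given means (Theorem~\ref{thm:reduction}). This gives the structural theorem for all allocations at once.
\item We find the limit of $\E_C[\tau_\delta]/\ln(1/\delta)$ for the GLR rule (Theorem~\ref{thm:upper}) and for the surrogate rule of the algorithm $\Alg$ (Theorem~\ref{thm:surrogate}) by a single argument. The only outside result it uses is Hoeffding's inequality. It covers $p=1$ and $q=0$, and shows that the regularization penalty in the bounds of~\cite{TKVT} can be deleted.
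\end{itemize}
The lower bound (Theorem~\ref{thm:lower}) and the error guarantee (Proposition~\ref{prop:correct}) are proved in the standard way, and we include them for completeness.

{\bf Related Works.} The closest work is~\cite{TKVT}, from which we take the model, the algorithms and the statements to be proved. The idea of splitting a cluster along its intersection with a wrong cluster also appears there. What we add is a choice of noise parameters that makes the comparison hold pair by pair. Earlier, Chen, Vinayak and Hassibi~\cite{CVH23} gave high-probability guarantees for clustering with repeated queries.

The change-of-measure bound is due to Kaufmann, Capp\'e and Garivier~\cite{KCG16}. D-Tracking with a GLR stopping rule is due to Garivier and Kaufmann~\cite{GK16}, and was extended to general identification problems in~\cite{KK21}. The tracking lemma in~\cite{GK16}, which builds on~\cite{AGS08}, uses the fact that the sampling deficits sum to zero. We keep this observation and combine it with the familiar bandit device of looking at the last time an arm was pulled. Continuity results like our Lemma~\ref{lem:cont}, for means in an open interval, appear in~\cite{DK19}.

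Lai~\cite{Lai81} derived the asymptotics of expected stopping times from \emph{quick convergence} of a normalized test statistic, and our Lemma~\ref{lem:crossing} is an elementary case of his method. Qin, Klabjan and Russo~\cite{QKR17} used integrable convergence times in best arm identification, and Xue et al.~\cite{XCWQ26} recently used them with a cumulative tracking rule. Our part is a short verification of quick convergence for the algorithm of~\cite{TKVT}.

\section{Problem Setup and Preliminaries}
\label{sec:setup}

Fix $M\ge2$, let $I=\{(i,j):1\le i<j\le M\}$ and $n=|I|$, and write $e$ for a typical pair. Let $\PI$ be the set of probability vectors on $I$. An \emph{instance} $C=(c_e)_{e\in I}$ is given by a partition of the items into clusters and by numbers $0\le q<1/2<p\le1$:
\[
c_e=\begin{cases}p,&\text{if the two items of $e$ share a cluster},\\ q,&\text{otherwise}.\end{cases}
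\]
We say that $C$ \emph{joins} $e$ in the first case and \emph{separates} $e$ in the second. If $p$ or $q$ does not occur among the entries, it is assigned any admissible value. The set of all instances is $\mathcal C$.

In each round the learner queries a pair. The $k$th query of $e$ returns $Y_{e,k}\sim\mathrm{Ber}(c_e)$, where all the $Y_{e,k}$ are independent. After $t$ rounds, $N_e(t)$ is the number of queries of $e$ and $\widehat c_e(t)$ is their mean response. The corresponding vectors are $N(t)$ and $\widehat C_t$. An algorithm stops at a stopping time $\tau_\delta$ and outputs a clustering. It is \emph{$\delta$-correct} if, on every instance, it stops with a wrong output with probability at most $\delta$.

{\bf Alternatives:} Let $\Alt(C)$ be the set of instances whose clustering differs from that of $C$. Let $d(x,y)$ be the KL divergence from $\mathrm{Ber}(x)$ to $\mathrm{Ber}(y)$. As a function of $y$ with values in $[0,\infty]$, it is continuous, and it does not decrease as $y$ moves away from $x$. With the convention $0\cdot\infty=0$, put
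\begin{equation}\label{eq:F}
F_C(\lambda,x)\coloneqq\inf_{C'\in\Alt(C)}\sum_{e\in I}\lambda_e\,d(x_e,c'_e),\qquad \lambda\in[0,\infty)^I,\ x\in[0,1]^I .
\end{equation}
This depends on $C$ only through its clustering, and we write $F$ when $C$ is the true instance. In $\lambda$, it is concave, nondecreasing and positively homogeneous.

Let $\one$ be the all-ones vector. If $C'\in\Alt(C)$, then $(1-\theta)C'+\frac\theta2\one\in\Alt(C)$ for $0<\theta<1$. Letting $\theta\to0$ shows that the infimum in~\eqref{eq:F} may be restricted to \emph{interior} alternatives, those with all entries in $(0,1)$. Letting $\theta\to1$ gives
\begin{equation}\label{eq:Fupper}
0\le F_C(\lambda,x)\le(\ln2)\sum_e\lambda_e .
\end{equation}
Every alternative has some entry $c'_e$ on the other side of $1/2$ from $c_e$, so
\begin{equation}\label{eq:Flower}
A(C)\coloneqq F(\one,C)\ge\min_e d(c_e,1/2)>0,\qquad F(\lambda,C)\ge A(C)\min_e\lambda_e .
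\end{equation}

{\bf Quick Convergence:} Random vectors $(X_t)_{t\ge n}$ converge \emph{quickly} to a constant $x$ if for every $\eta>0$ there is a random integer $T\ge n$ with
\[
\E[T]<\infty\qquad\text{and}\qquad\|X_t-x\|_\infty\le\eta\quad\text{for all }t\ge T .
\]
This is $1$-quick convergence in the terminology of~\cite{Lai81}, and $T$ need not be a stopping time. Directly from the definition, quick convergence is preserved when we combine two sequences into one vector, apply a continuous map, or alter the terms before an integrable time.

\section{Lower Bound}
\label{sec:lower}

The hardness of an instance is measured by
\[
D^*(C)\coloneqq\sup_{\lambda\in\PI}F(\lambda,C),
\]
which is positive and finite by~\eqref{eq:Fupper} and~\eqref{eq:Flower}.

\begin{theorem}\label{thm:lower}
Let $C\in\mathcal C$ and $0<\delta\le1/2$.\footnote{The range is given as $(0,1)$ in~\cite{TKVT}, but a restriction is needed: $d(\delta,1-\delta)\to\infty$ as $\delta\to1$, while a fixed $\frac14$-correct algorithm is $\delta$-correct for all $\delta\ge\frac14$.} Every $\delta$-correct algorithm has $\E_C[\tau_\delta]\,D^*(C)\ge d(\delta,1-\delta)$. Hence
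\[
\liminf_{\delta\to0}\frac{\E_C[\tau_\delta]}{\ln(1/\delta)}\ge\frac1{D^*(C)} .
\]
\end{theorem}
Appendix~\ref{app:lower} contains the proof.

Let $\min(C)\subseteq\Alt(C)$ consist of the instances, with any admissible noise parameters, whose clustering arises from that of $C$ by merging two clusters or by splitting one cluster in two.

\begin{theorem}\label{thm:reduction}
For every $C\in\mathcal C$ and $C'\in\Alt(C)$, there is $\bar C\in\min(C)$ such that
\begin{equation}\label{eq:between}
\min\{c_e,c'_e\}\le\bar c_e\le\max\{c_e,c'_e\}\qquad\text{for all }e\in I .
\end{equation}
Consequently, for every $\lambda\in\PI$,
\begin{equation}\label{eq:reduction}
F(\lambda,C)=\inf_{C'\in\min(C)}\sum_e\lambda_e\,d(c_e,c'_e),
\end{equation}
and $D^*(C)$ is unchanged when $\Alt(C)$ is replaced by $\min(C)$.
\end{theorem}
Appendix~\ref{app:reduction} contains the proof. We choose a merge or split that misclassifies only pairs already misclassified by $C'$, and give it the parameters $\min\{p,p'\}$ and $\max\{q,q'\}$.

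\section{Achieving the Lower Bound}
\label{sec:upper}

We now describe and analyze the algorithms of~\cite{TKVT}. Fix $\sigma>0$ and $\epsilon\in(0,1)$.

\subsection{The D-Tracking Sampling Rule}

For an instance $C$, define
\begin{align}
\lambda^*(\sigma;C)&\coloneqq\argmax_{\lambda\in\PI}\Big\{\inf_{C'\in\min(C)}\sum_e\lambda_e\,d(c_e,c'_e)-\frac\sigma2\|\lambda\|_2^2\Big\},\label{eq:lambda}\\
\lambda^*_\epsilon(\sigma;C)&\coloneqq(1-\epsilon)\lambda^*(\sigma;C)+\frac\epsilon n\one .\nonumber
\end{align}
The maximizer exists and is unique by~\eqref{eq:reduction} and Lemma~\ref{lem:cont} in Appendix~\ref{app:tracking}.

The first $n$ rounds query each pair once. For $t\ge n$, the learner projects $\widehat C_t$ as follows. It picks a clustering that disagrees on the fewest pairs with the rule ``join $e$ if and only if $\widehat c_e(t)\ge1/2$''. It then lets $p_t$ and $q_t$ be the averages of $\widehat c_e(t)$, with weights $N_e(t)$, over the joined and the separated pairs respectively. These data define $C_t$. Write
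\[
w(t)\coloneqq\lambda^*_\epsilon(\sigma;C_t),\qquad w\coloneqq\lambda^*_\epsilon(\sigma;C).
\]
If $(p_t,q_t)$ is inadmissible, $w(t)$ may be any element of $\PI$ determined by the past, and $\Alt(C_t)$ still refers to the chosen clustering. The pair queried in round $t+1$ is
\begin{equation}\label{eq:sampling}
e_{t+1}=\begin{cases}
\argmin_e N_e(t),&\text{if }\min_eN_e(t)<\sqrt t-n/2,\\
\argmax_e\,\{t\,w_e(t)-N_e(t)\},&\text{otherwise}.
\end{cases}
\end{equation}
All ties are broken by any fixed rule. Since sampling does not depend on $\delta$, we may let it run forever.

\begin{proposition}\label{prop:tracking}
Under~\eqref{eq:sampling}, $\widehat C_t\to C$ and $N(t)/t\to w$ quickly. Moreover, $C_t$ has the true clustering from an integrable time onward.
\end{proposition}
Appendix~\ref{app:tracking} contains the proof.

\subsection{The Generalized Likelihood Ratio Stopping Rule}

The learner outputs the clustering of $C_t$ at time
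\begin{equation}\label{eq:stopping}
\tau_\delta\coloneqq\inf\{t\ge n:Z(t)>\beta(t,\delta)\},\qquad Z(t)\coloneqq F_{C_t}\big(N(t),\widehat C_t\big).
\end{equation}
The threshold in~\cite{TKVT}, taken from~\cite{KK21}, is $\beta(t,\delta)=a_t+b_\delta$ with\footnote{Let $h(u)=u-\ln u$ for $u\ge1$. Put $\tilde h(y)=e^{1/h^{-1}(y)}h^{-1}(y)$ if $y\ge h(1/\ln\frac32)$, and $\tilde h(y)=\frac32(y-\ln\ln\frac32)$ otherwise. Then $\mathcal C_{\exp}(x)=2\tilde h\big(\frac12[h^{-1}(1+x)+\ln(\pi^2/3)]\big)$. Since $h^{-1}(y)/y\to1$, we have $\mathcal C_{\exp}(x)/x\to1$ as $x\to\infty$.}
\begin{equation}\label{eq:KK}
a_t=3\sum_e\ln\big(1+\ln N_e(t)\big),\qquad b_\delta=n\,\mathcal C_{\exp}\Big(\frac{\ln(1/\delta)}n\Big).
\end{equation}
Our analysis of the stopping time uses only that
\begin{equation}\label{eq:threshold}
0\le a_t\le3n\ln(1+t),\qquad\lim_{\delta\to0}\frac{b_\delta}{\ln(1/\delta)}=1 .
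\end{equation}
It therefore also applies to the more elementary choice
\begin{equation}\label{eq:Laplace}
a_t=\sum_e\ln\big(1+N_e(t)\big),\qquad b_\delta=\ln(1/\delta).
\end{equation}
All results below hold for both thresholds.

\begin{proposition}\label{prop:correct}
Any rule that stops only when $Z(t)>\beta(t,\delta)$, and then outputs the clustering of $C_t$, is $\delta$-correct.
\end{proposition}
Appendix~\ref{app:correct} proves this directly for~\eqref{eq:Laplace}. For~\eqref{eq:KK} it follows, as in~\cite{TKVT}, from the deviation inequality for which that threshold was designed. None of our four theorems depends on this proposition.

We come to the main theorem. The constant used in~\cite{TKVT} is $D^*_\epsilon(\sigma;C)\coloneqq F(w,C)-\frac\sigma2\|w\|_2^2$.

\begin{theorem}\label{thm:upper}
For all $C\in\mathcal C$, $\sigma>0$ and $\epsilon\in(0,1)$, the rules~\eqref{eq:sampling} and~\eqref{eq:stopping} give
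\begin{equation}\label{eq:limit}
\lim_{\delta\to0}\frac{\E_C[\tau_\delta]}{\ln(1/\delta)}=\frac1{F(w,C)}<\infty ,
\end{equation}
and
\begin{equation}\label{eq:sandwich}
(1-\epsilon)D^*(C)-\sigma\le D^*_\epsilon(\sigma;C)<F(w,C)\le D^*(C).
\end{equation}
In particular, the limit~\eqref{eq:limit} is at most $D^*_\epsilon(\sigma;C)^{-1}$ whenever $D^*_\epsilon(\sigma;C)>0$, and $D^*_\epsilon(\sigma;C)\to D^*(C)$ as $\epsilon,\sigma\to0$.
\end{theorem}
Appendix~\ref{app:upper} contains the proof.

\begin{remark}
The last sentence of Theorem~\ref{thm:upper} is the theorem of~\cite[Section~IV-B]{TKVT}. The positivity of $D^*_\epsilon(\sigma;C)$ stated there must be read as a condition on $\sigma$, because $D^*_\epsilon(\sigma;C)\le\ln2-\sigma/(2n)$. By~\eqref{eq:sandwich}, it holds for $\sigma<(1-\epsilon)D^*(C)$. Formula~\eqref{eq:limit} needs no such condition.
\end{remark}

\subsection{The Surrogate Stopping Rule of \texorpdfstring{$\Alg$}{A3CNP}}

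The algorithm $\Alg$ samples by~\eqref{eq:sampling} and stops at
\[
\widehat\tau_\delta\coloneqq\inf\{t\ge n:\widehat Z(t)>\beta(t,\delta)\},\qquad
\widehat Z(t)\coloneqq F_{C_t}\big(\one,\widehat C_t\big)\min_eN_e(t).
\]
As $\widehat Z(t)\le Z(t)$, it is $\delta$-correct by Proposition~\ref{prop:correct}. The corresponding constant in~\cite[Section~IV-C]{TKVT} is $\widetilde D^*_\epsilon(\sigma;C)\coloneqq A(C)\min_ew_e-\frac\sigma2\|w\|_2^2$.

\begin{theorem}\label{thm:surrogate}
For all $C\in\mathcal C$, $\sigma>0$ and $\epsilon\in(0,1)$,
\[
\lim_{\delta\to0}\frac{\E_C[\widehat\tau_\delta]}{\ln(1/\delta)}=\frac1{A(C)\min_ew_e}<\infty .
\]
In particular, the limit is at most $\widetilde D^*_\epsilon(\sigma;C)^{-1}$ whenever $\widetilde D^*_\epsilon(\sigma;C)>0$, which holds for all $\sigma<2\epsilon A(C)/n$.
\end{theorem}
This is proved together with Theorem~\ref{thm:upper} in Appendix~\ref{app:upper}.

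\section{Conclusion and Future Research}

Merges and splits are the hardest alternatives because every alternative is at least as far from the truth, on each pair, as one of them. The tracking algorithm attains its target rate because its estimates and sampling proportions settle within an integrable time. These two facts give the guarantees of~\cite{TKVT} with exact constants.

The first fact uses only that the divergence grows as its second argument moves away from the first, so it is not tied to Bernoulli feedback. The second gives no explicit bound at a fixed $\delta$, since we did not quantify continuity. It would be useful to obtain such a bound, with good dependence on $M$, by an equally short argument.

\appendices

\section{Proofs of Results in Section~\ref{sec:lower}}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}
This is the argument of~\cite{KCG16,GK16}. We may assume $\E_C[\tau_\delta]<\infty$. Fix an interior alternative $C'$. Under $C$, a query of $e$ adds to the log-likelihood ratio of $C$ against $C'$ a bounded increment with conditional mean $d(c_e,c'_e)$. By Wald's identity, the KL divergence between the two laws of the stopped experiment is $\sum_e\E_C[N_e(\tau_\delta)]\,d(c_e,c'_e)$.

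The algorithm stops and outputs the clustering of $C$ with probability at least $1-\delta$ under $C$ and at most $\delta$ under $C'$. By data processing, the divergence is at least $d(1-\delta,\delta)=d(\delta,1-\delta)$. Taking the infimum over $C'$ and using homogeneity,
\[
d(\delta,1-\delta)\le F\big(\E_C[N(\tau_\delta)],C\big)\le\E_C[\tau_\delta]\,D^*(C).
\]
Finally, $d(\delta,1-\delta)/\ln(1/\delta)\to1$ as $\delta\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduction}}
\label{app:reduction}

\begin{proof}
If some cluster $g$ of $C$ is not contained in a cluster of $C'$, take a cluster $g'$ of $C'$ that meets $g$, and split $g$ into $g\cap g'$ and $g\setminus g'$. Otherwise the clustering of $C$ strictly refines that of $C'$, and we merge two clusters of $C$ that lie in one cluster of $C'$. In both cases, every pair whose status we changed now has the status it has in $C'$.

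Let $(p',q')$ be the parameters of $C'$. Define $\bar C\in\min(C)$ by the new clustering and the parameters
\[
\bar p=\min\{p,p'\}>1/2,\qquad\bar q=\max\{q,q'\}<1/2 .
\]
Suppose $c_e=p$, so that $\bar c_e\le c_e$. If $\bar C$ separates $e$, so does $C'$, and $c'_e=q'\le\bar q=\bar c_e$. If $\bar C$ joins $e$, then $\bar c_e=\min\{p,p'\}\ge\min\{c_e,c'_e\}$. Thus~\eqref{eq:between} holds.

Suppose $c_e=q$, so that $\bar c_e\ge c_e$. If $\bar C$ joins $e$, so does $C'$, and $c'_e=p'\ge\bar p=\bar c_e$. If $\bar C$ separates $e$, then $\bar c_e=\max\{q,q'\}\le\max\{c_e,c'_e\}$. Again~\eqref{eq:between} holds.

Hence $d(c_e,\bar c_e)\le d(c_e,c'_e)$ for every $e$, which gives~\eqref{eq:reduction}.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:upper}}

\subsection{Proof of Proposition~\ref{prop:tracking}}
\label{app:tracking}

\begin{proof}
\emph{Step 1: the estimates.} We claim that, for every integer $m\ge1$,
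\begin{equation}\label{eq:explore}
t\ge(m+n)^2\quad\Longrightarrow\quad\min_eN_e(t)\ge m .
\end{equation}
Once $t\ge(m+n/2)^2$, rule~\eqref{eq:sampling} queries a least-queried pair as long as some count is below $m$. Each such query lowers $\sum_e(m-N_e(t))_+$ by one, and this sum is at most $nm$. It is therefore zero by time $\lceil(m+n/2)^2\rceil+nm\le(m+n)^2$, proving~\eqref{eq:explore}.

Given $\eta>0$, let $L$ be the least positive integer such that $\big|\frac1k\sum_{j\le k}Y_{e,j}-c_e\big|\le\eta$ for all $e$ and all $k\ge L$. By Hoeffding's inequality~\cite{Hoe63}, this bound fails for a given $(e,k)$ with probability at most $2\exp(-2k\eta^2)$. So $\Pr(L>m)\le2n\sum_{k\ge m}\exp(-2k\eta^2)$ decays geometrically, and $(L+n)^2$ is integrable. By~\eqref{eq:explore}, $\|\widehat C_t-C\|_\infty\le\eta$ for all $t\ge(L+n)^2$. Thus $\widehat C_t\to C$ quickly.

\emph{Step 2: the targets.} Suppose $\|\widehat C_t-C\|_\infty<\min_e|c_e-1/2|$. Then the true clustering is the only one with no disagreements, so the projection selects it. Since $p_t$ and $q_t$ are averages, $\|C_t-C\|_\infty\le\|\widehat C_t-C\|_\infty$, and so $C_t\in\mathcal C$. Theorem~\ref{thm:reduction}, applied to $C_t$, now gives $\lambda^*(\sigma;C_t)=\phi(C_t)$, where $\phi$ is the continuous map of Lemma~\ref{lem:cont} below. By Step~1, all this holds from an integrable time onward. Hence $C_t\to C$ and $w(t)\to w$ quickly.

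\emph{Step 3: the proportions.} If $e$ is queried in round $s+1>n$, then
\begin{equation}\label{eq:lastquery}
N_e(s)\le\sqrt s+s\,w_e(s).
\end{equation}
This is clear in the first case of~\eqref{eq:sampling}. In the second, the deficits $s\,w_{e'}(s)-N_{e'}(s)$ sum to zero over $e'\in I$, so the largest is nonnegative.

Given $\eta\in(0,1)$, take an integrable $T\ge n$ with $\|w(s)-w\|_\infty\le\eta$ for $s\ge T$. Fix $e$ and $t\ge n$, and let $s+1\le t$ be the last round up to $t$ in which $e$ was queried. If $s<T$, then $N_e(t)\le T$. Otherwise~\eqref{eq:lastquery} gives $N_e(t)=N_e(s)+1\le1+\sqrt t+t(w_e+\eta)$. In both cases,
\[
N_e(t)-t\,w_e\le T+\sqrt t+\eta t .
\]
The left sides sum to zero over $e$, so each has absolute value at most $n(T+\sqrt t+\eta t)$. Therefore $\|N(t)/t-w\|_\infty\le3n\eta$ for all $t\ge T/\eta+1/\eta^2$, which is an integrable time.
\end{proof}

\begin{lemma}\label{lem:cont}
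The function $F$ is continuous on $[0,\infty)^I\times[0,1]^I$. For each $x\in[0,1]^I$, the function $F(\lambda,x)-\frac\sigma2\|\lambda\|_2^2$ has a unique maximizer $\phi(x)$ over $\lambda\in\PI$, and $\phi$ is continuous.
\end{lemma}

\begin{proof}
Let $H$ be the binary entropy, and put $v_{e,1}=\lambda_ex_e$ and $v_{e,0}=\lambda_e(1-x_e)$. Then $F(\lambda,x)=G(v)-\sum_e\lambda_eH(x_e)$, where
\[
G(v)=\inf_{\text{interior }C'\in\Alt(C)}\ \sum_e\Big[v_{e,1}\ln\frac1{c'_e}+v_{e,0}\ln\frac1{1-c'_e}\Big],\qquad v\in[0,\infty)^{2n}.
\]
As an infimum of linear forms with nonnegative coefficients, $G$ is finite, upper semicontinuous, nondecreasing and positively homogeneous. For $\theta\in(0,1)$, every $v'\ge0$ close enough to $v$ satisfies $v'\ge(1-\theta)v$ coordinatewise, and hence $G(v')\ge(1-\theta)G(v)$. So $G$ is also lower semicontinuous, and $F$ is continuous.

The maximizer exists by compactness and is unique by strict concavity. If $x_k\to x$, we may pass to the limit in the inequalities defining $\phi(x_k)$. Every limit point of $\phi(x_k)$ is thus a maximizer at $x$, and so equals $\phi(x)$. By compactness, $\phi(x_k)\to\phi(x)$.
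\end{proof}

\subsection{Proof of Proposition~\ref{prop:correct}}
\label{app:correct}

\begin{proof}
Put $W_t=\sum_eN_e(t)\,d(\widehat c_e(t),c_e)$. If the rule stops at time $t$ and errs, then $C\in\Alt(C_t)$, so $W_t\ge Z(t)>\beta(t,\delta)$.

For~\eqref{eq:Laplace} we use the method of mixtures, as in~\cite{GK16}. Let $Q$ be the law of the experiment when the $n$ means are first drawn independently and uniformly from $[0,1]$. For integers $0\le s\le k$ with $k\ge1$,
\[
\int_0^1y^s(1-y)^{k-s}\,\mathrm dy=\frac1{(k+1)\binom ks}\ge\frac{(s/k)^s(1-s/k)^{k-s}}{k+1},
\]
because a binomial probability is at most one. Multiplying over pairs, every history $\omega$ of length $t\ge n$ with $\Pr_C(\omega)>0$ has $Q(\omega)\ge\exp(W_t-a_t)\Pr_C(\omega)$. Thus $\Pr_C(\omega)\le\delta Q(\omega)$ for each history at which the rule stops and errs. These histories are disjoint events, so their total probability is at most $\delta$.

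For~\eqref{eq:KK}, \cite[Theorem~7]{KK21} gives $\Pr(\exists\,t\ge n:W_t>\beta(t,\delta))\le\delta$ for any $n$ Bernoulli arms with means in $(0,1)$ and any sampling rule that begins by querying each arm once. To allow means $0$ and $1$, apply it to $(1-\theta)C+\frac\theta2\one$. Any finitely many histories satisfying the strict inequality at $\theta=0$ still satisfy it for small $\theta$, and the probability of their union is continuous in $\theta$. That probability is therefore at most $\delta$ at $\theta=0$. As there are only countably many finite histories, the bound follows.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:upper} and~\ref{thm:surrogate}}
\label{app:upper}

\begin{proof}
By Proposition~\ref{prop:tracking}, from an integrable time onward we have $F_{C_t}=F$, and so
\[
\frac{Z(t)}t=F\Big(\frac{N(t)}t,\widehat C_t\Big),\qquad\frac{\widehat Z(t)}t=F(\one,\widehat C_t)\min_e\frac{N_e(t)}t .
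\]
Proposition~\ref{prop:tracking}, the continuity of $F$ and~\eqref{eq:threshold} now give the quick convergences
\[
\frac{Z(t)-a_t}t\to F(w,C),\qquad\frac{\widehat Z(t)-a_t}t\to A(C)\min_ew_e .
\]
Both limits are at least $\epsilon A(C)/n>0$ by~\eqref{eq:Flower}, and both numerators are at most $t$ by~\eqref{eq:Fupper}. The times $\tau_\delta$ and $\widehat\tau_\delta$ are the first at which these numerators exceed $b_\delta$. Since $b_\delta/\ln(1/\delta)\to1$, Lemma~\ref{lem:crossing} below yields both limit formulas.

It remains to compare constants, using $0<\|\lambda\|_2^2\le1$ on $\PI$. Write $\lambda^*=\lambda^*(\sigma;C)$. By~\eqref{eq:reduction} and~\eqref{eq:lambda}, $F(\lambda^*,C)\ge D^*(C)-\sigma/2$. Since $w\ge(1-\epsilon)\lambda^*$ coordinatewise,
\[
D^*_\epsilon(\sigma;C)\ge(1-\epsilon)F(\lambda^*,C)-\frac\sigma2\ge(1-\epsilon)D^*(C)-\sigma .
\]
The other two inequalities in~\eqref{eq:sandwich} hold by definition. Finally, $\widetilde D^*_\epsilon(\sigma;C)\ge\epsilon A(C)/n-\sigma/2$, which is positive for $\sigma<2\epsilon A(C)/n$.
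\end{proof}

\begin{lemma}\label{lem:crossing}
Suppose that $S_t\le t$ for all $t\ge n$ and that $S_t/t\to D>0$ quickly. Then $\tau(b)=\inf\{t\ge n:S_t>b\}$ satisfies $\E[\tau(b)]/b\to1/D$ as $b\to\infty$.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,D)$ and an integrable $T\ge n$ with $|S_t/t-D|\le\eta$ for $t\ge T$. For $b>0$, we have $S_t>b$ at $t=T+\lceil b/(D-\eta)\rceil$. On the other hand, $S_t\le T+(D+\eta)t$ for every $t\ge n$. Hence
\[
\frac{b-T}{D+\eta}\le\tau(b)\le T+1+\frac b{D-\eta}.
\]
The variable $T$ does not depend on $b$. Take expectations, divide by $b$, and let $b\to\infty$ and then $\eta\to0$.
\end{proof}

\end{document}
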